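# Cooperative Jamming with Perfect Secrecy and the Power Cost of a Large Secrecy Exponent

Claude

*Autonomous unpublished manuscript*

*Abstract*—He and Yener showed that a Gaussian wiretap channel with a cooperative jammer can support a positive secure degree of freedom while the leakage vanishes exponentially in the number $n$ of channel uses. In this work, we study how small the leakage can be. Under the same average power constraint, we obtain exactly zero leakage and a strictly larger secure degree of freedom at every gain covered by their theorem. The value obtained is the optimal $1/2$ whenever the cross gain is irrational. We then require every codeword to have energy at most $nP$. For any number of jammers and all nonzero real gains, we prove that the best rate with leakage $2^{-nE}$ is within a constant of the zero-leakage capacity at average power $P/E^2$, provided that $P\ge2$ and $E\ge c\log P$. The constants depend on the channel only, and the order $\log P$ cannot be lowered in general. For one jammer and an irrational cross gain, the exponent $P^{\tau/2}$, $0<\tau\le1$, therefore leaves exactly $(1-\tau)/2$ secure degree of freedom.

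## I. INTRODUCTION

The theory of secrecy founded by Shannon [1] asks that the observation of the eavesdropper be independent of the message. Starting with the wiretap channel [2], this requirement has usually been relaxed. For a message $W$ and an observation $Y_2^n$, weak secrecy asks that $I(W;Y_2^n)/n\to0$, and strong secrecy asks that $I(W;Y_2^n)\to0$.

In a Gaussian channel, a second transmitter can help by jamming the eavesdropper [3]. Reference [4] showed that structured jamming gives a positive secure degree of freedom under weak secrecy, and gives $1/2$ when the cross gain is an algebraic irrational. Using real interference alignment [5], Xie and Ulukus [6] proved that with $K-1$ jammers the value is $(K-1)/K$ for almost all gains. Unequal link strengths were treated in [7], [8].

In [9], He and Yener combined nested lattice codes with universal hashing. They retained the secure degree of freedom of the nested lattice scheme of [4] while guaranteeing

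$$I(W;Y_2^n)\le 2^{-nE}\tag{1}$$

for some $E>0$. This leaves two questions. Can the leakage be removed altogether? If the codewords are bounded, as they are in [9], how large can $E$ be?

Two earlier approaches bear on these questions. The first derives secrecy exponents from random coding and hashing [10]–[13]. It evaluates particular ensembles and gives no converse for all codes on our channel. The exponent obtained in this way in [9] is at most the rate of the lattice code, which is $O(\log P)$ at power $P$.

The second is due to Vatedka, Kashyap and Thangaraj [14], and is the closest to this work. For a bidirectional relay, they achieved perfect secrecy by sampling a band-limited density on a lattice coset. They also showed that finitely supported integer inputs cannot do so.

We use their sampling idea to remove the leakage in the channel of [9]. We then show that, up to a constant number of bits, a large exponent is equivalent to perfect secrecy at a lower power. In one direction, any perfectly secret code can be folded into a ball. In the other, any bounded code with a large exponent can be localized, and its Fourier coefficients can then be corrected until nothing leaks. Neither step needs the value of the capacity, so the equivalence covers rational gains as well.

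Section II collects supporting results, and Section III describes two randomized reductions modulo a lattice. The model is given in Section IV. The results are stated in Section V and proved in Sections VI and VII. Section VIII concludes.

## II. SUPPORTING RESULTS

Logarithms are to base 2, $\|\cdot\|$ is the Euclidean norm, and $h_2$ is the binary entropy function. The first lemma is standard.

*Lemma 1:*

(a) For discrete $T$, $I(U;Y,T)\le I(U;Y)+H(T)$.

(b) Let the coordinates of $V\in\mathbf R^n$ lie in a $\delta$-separated set, that is, a set whose distinct points are at least $\delta$ apart. If $\mathbb E\|V-\hat V\|^2\le nB$, then $H(V|\hat V)/n$ is bounded by a function of $B$ and $\delta$.

(c) Let $U$ be uniform on a finite set $\mathcal U$. If all the laws of $S$ given $U=u$ are within total variation distance $\eta\le1/4$ of one law, then $I(U;S)\le2\eta\log|\mathcal U|+h_2(2\eta)$.

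*Proof:* Part (a) is the chain rule. For (b), $V$ is determined by $\hat V$ and the integer vector $\lfloor V/\delta\rfloor-\lfloor\hat V/\delta\rfloor$. An integer vector with second moment $nB'$ has entropy at most $\frac n2\log(2\pi e(B'+1/12))$. For (c), couple $U$ with a uniform $U'$ independent of $S$ so that $\Pr(U\ne U')\le2\eta$. Then use $H(U'|S)\le H(U|S)+H(U'|U)$ and Fano's inequality. ∎

The next lemma turns a list decoder into a decoder at the same block length.

*Lemma 2:* Let $U$, uniform on $\mathcal U$, be the input of a channel with outputs $Y_1,Y_2$. Suppose a list of size at most $L$ computed from $Y_1$ misses $U$ with probability $\epsilon$. Then for any $J\ge1$ there is a code for one use of this channel with $J$ equiprobable messages, error probability at most $3(\epsilon+JL/|\mathcal U|)$, and leakage at most $3I(U;Y_2)$.

*Proof:* Draw the codewords independently and uniformly, and decode to the unique message whose codeword is listed. The expected error probability is at most $\epsilon+JL/|\mathcal U|$. The leakage is at most the average of $D(P_{Y_2|U=u}\|P_{Y_2})$ over the codewords, whose expectation is $I(U;Y_2)$. Apply Markov's inequality to both quantities. ∎

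The last lemma is an inequality of Remez type. Its proof is in Appendix A.

*Lemma 3:* Let $k\ge1$ be an integer, and let $f_1,\dots,f_K$ be entire functions with $|f_i(t)|\le2^k$ for $|t|\le5$. If $\prod_i|f_i|\le(12K)^{-Kk}$ on $[0,1]$, then for some $i$ we have $|f_i|\le2^{1-k}$ on all of $[0,1]$.

## III. RANDOMIZED REDUCTION MODULO A LATTICE

Write $\hat f(\xi)=\int f(z)e^{\mathrm i\xi\cdot z}dz$. For a lattice $\Lambda\subset\mathbf R^n$, let $|\Lambda|$ be its covolume, and let $\Lambda^*=\{\xi:\xi\cdot z\in2\pi\mathbf Z\text{ for all }z\in\Lambda\}$. Suppose that $f$ is continuous, that $|f(z)|$ is at most a constant times $\prod_j(1+|z_j|)^{-2}$, and that $\hat f$ vanishes on $\Lambda^*\setminus\{0\}$. Poisson summation then gives

$$|\Lambda|\sum_{z\in x+\Lambda}f(z)=\int f\qquad\text{for every }x.\tag{2}$$

Let $s(z)$ be the probability density on $\mathbf R$ proportional to $(\sin(z/6)/z)^6$. Its fourth moment is finite, and $\hat s$ vanishes outside $[-1,1]$. Let $\sigma^2$ be its variance. For vector arguments, $s$ and $\hat s$ denote products over the coordinates.

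*Definition 1:* The random rounding $Q(x)$ of a real number $x$ equals $k\in\mathbf Z$ with probability $s(x-k)$. For $M>0$, let

$$\langle x\rangle_M=x-MQ(x/M).$$

Both maps act on vectors coordinatewise, with fresh randomness at every use.

The probabilities sum to one by (2). The map $\langle\cdot\rangle_M$ is a scalar encoder of the kind used in [14], and part (c) below is the secrecy mechanism of that paper.

*Lemma 4:*

(a) $\mathbb Ee^{\mathrm i\theta Q(x)}=e^{\mathrm i\theta x}\hat s(\theta)$ for $|\theta|\le\pi$.

(b) For every $x$, the second and fourth moments of $x-Q(x)$ are those of $s$.

(c) The law of $\sum_{i=1}^K\langle x_i\rangle_M$ depends only on $\sum_ix_i\bmod M$.

*Proof:* Use (2) with $\Lambda=\mathbf Z$. For (a), take $f(z)=s(z)e^{-\mathrm i\theta z}$. For (b), take $z^2s(z)$ and $z^4s(z)$. For (c), scale to $M=1$ and take $f(z)=s(z)s^{*j}(y-z)$, whose transform vanishes outside $[-2,2]$. Induction on $j$ shows that the sum has mass $s^{*K}(y)$ at each $y\in\sum_ix_i+\mathbf Z$. ∎

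The output of $\langle\cdot\rangle_M$ is unbounded. The following substitute is bounded, and its typical size does not grow with the accuracy $m$. The proof is in Appendix B.

*Lemma 5:* There is an absolute constant $c_*\ge1$ with the following property. For all integers $n\ge2$ and $m\ge c_*$, there are a lattice $\Lambda\subset\mathbf R^n$ and a random map $\Phi$ on $\mathbf R^n$ such that:

(a) $\Phi(x)\in x+\Lambda$ and $\|\Phi(x)\|\le c_*m\sqrt n$ always.

(b) $\Pr(\|\Phi(x)\|>c_*\sqrt n)\le c_*/n$ for every $x$.

(c) For every $r>0$, $\Lambda$ has at most $(c_*e^{r^2})^n$ points of norm at most $r\sqrt n$.

(d) With independent uses of $\Phi$, the law of $\sum_{i=1}^K\Phi(x_i)$ is within total variation distance $c_K2^{-nm}$ of a law that depends only on $\sum_ix_i$. Here $c_K$ depends only on $K$.

## IV. CHANNEL MODEL AND PROBLEM FORMULATION

Transmitter 1 has a confidential message, and transmitters $2,\dots,K$ are cooperative jammers. All gains are real, nonzero and known to every node. After scaling, the receiver and the eavesdropper observe

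$$Y_1=\sum_{i=1}^K\lambda_iX_i+\sqrt b\,Z_1,\qquad Y_2=\sum_{i=1}^KX_i+Z_2,\tag{3}$$

where $\lambda_1=1$, $b>0$, and the noises are independent standard Gaussians. For $K=2$ we call $\lambda=\lambda_2$ the cross gain. This case is the model in [9, (26)], with $\lambda=\pm\sqrt{ab}$ after a possible change of sign of $X_2$. From now on, the symbols in (3) also denote blocks of length $n$.

The message $W$ is uniform on a finite set $\mathcal W$, and the encoder may be stochastic. There is no common randomness, so $(W,X_1),X_2,\dots,X_K$ are independent. A sequence of codes has rate $R=\liminf\frac1n\log|\mathcal W|$, and its error probability must tend to zero. We consider two problems.

The *perfect secrecy capacity* $C_0(P)$ is the supremum of the rates for which

$$\mathbb E\|X_i\|^2\le nP\ \text{ for all }i,\qquad I(W;Y_2)=0.\tag{4}$$

The power constraint here is of the same average form as [9, (38)].

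The *capacity with secrecy exponent* $E$, denoted $C(P,E)$, is the supremum of the rates for which, for all large $n$,

$$\|X_i\|^2\le nP\ \text{ almost surely for all }i,\qquad I(W;Y_2)\le2^{-nE}.\tag{5}$$

The letter $c$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on $K$, $b$ and the gains.

## V. MAIN RESULTS

*Definition 2:* The secure degree of freedom with perfect secrecy is

$$d_0=\lim_{P\to\infty}\frac{C_0(P)}{\frac12\log P},$$

when the limit exists.

Recall that $\lambda$ is badly approximable if $\inf_{q\ge1}q\operatorname{dist}(q\lambda,\mathbf Z)>0$. Every quadratic irrational has this property.

*Theorem 1:*

1) Let $K=2$. Then $d_0$ exists for every $\lambda\ne0$. If $\lambda$ is irrational, $d_0=1/2$. If $\lambda=\pm1$, $C_0(P)=0$ for all $P$. If $\lambda=p/q$ in lowest terms and $N=\max\{|p|,|q|\}\ge2$, then

$$d_0\ge1-\frac{H(D+D')}{2\log N}>\frac12-\frac1{2\log N},\tag{6}$$

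where $D,D'$ are independent and uniform on $\{0,\dots,N-1\}$.

2) If $K=2$ and $\lambda$ is badly approximable, then $|C_0(P)-\frac14\log(1+P)|\le c$ for all $P>0$.

3) For every $K\ge2$ and almost all gains, $d_0=(K-1)/K$.

*Theorem 2:* For every $K\ge2$ and all nonzero gains, there are constants $c,c_0$ such that for all $P\ge2$,

$$C(P,E)\ge C_0(P/E^2)-c\qquad\text{if }E\ge1,\tag{7}$$

$$C(P,E)\le C_0(P/E^2)+c\qquad\text{if }E\ge c_0\log P.\tag{8}$$

The order $\log P$ in (8) cannot be lowered in general. For $K=2$ and $\lambda=-1$, where $C_0$ vanishes, there is $\eta>0$ such that $C(P,\eta\log P)\ge\eta\log P$ for all large $P$.

Substituting Theorem 1 into Theorem 2 gives the following.

*Corollary 1:* Let $K=2$ with any $\lambda\neq0$, or let $K\ge3$ with almost any gains. For $0<\tau\le1$,

$$\lim_{P\to\infty}\frac{C(P,P^{\tau/2})}{\frac12\log P}=(1-\tau)\,d_0.$$

If $K=2$ and $\lambda$ is badly approximable, then for $P\ge2$ and $E\ge c_0\log P$,

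$$\left|C(P,E)-\tfrac14\log\left(1+P/E^2\right)\right|\le c.$$

*Remark 1:* Theorem 2 of [9] applies when $|\lambda|=(p'+\gamma)/q'$, with $p',q'$ positive integers and $0<|\gamma|<1/2$. This excludes $\lambda=\pm1$. It achieves

$$\left[\frac{\frac14\log\alpha-1}{\frac12\log(\alpha\beta+1)}\right]^+,\qquad\alpha=\frac{1-2\gamma^2+\sqrt{1-4\gamma^2}}{2\gamma^4},\tag{9}$$

where $\beta=q'^2+(p'+\gamma)^2$. Since $\alpha<\gamma^{-4}$ and $\beta>1$, (9) is either zero or less than $\frac12-\frac1{2\log(1/|\gamma|)}$. For rational $\lambda$ we have $|\gamma|\ge1/N$. Hence $d_0$ is strictly larger than (9) wherever (9) is defined. By (7), bounded codewords also achieve $d_0$, with any prescribed constant exponent.

*Remark 2:* The values $1/2$ and $(K-1)/K$ meet the weak secrecy converse of [6], so in these cases perfect secrecy costs no degree of freedom. When $|\lambda|$ or $1/|\lambda|$ is an integer, (6) equals the value obtained with weak secrecy in [4, Theorem 6]. At $\lambda=3/2$ it exceeds $0.30$, while [4, Theorem 8] gives $1/6$.

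*Remark 3:* We do not determine $d_0$ for rational $\lambda\ne\pm1$. For these gains, Corollary 1 gives the tradeoff in terms of the single number $d_0$, which lies between (6) and $1/2$.

## VI. PROOF OF THEOREM 1

### A. Codes from a finite group

Let $U$ take finitely many values, and let $(U,X_1),X_2,\dots,X_K$ be independent, with $X_i\in\mathbf R^n$. Suppose that $\sum_iX_i$ is independent of $U$, and that $\mathbb E[\|X_i\|^2|U=u]\le nP$ for all $i$ and $u$. Then

$$C_0(P)\ge I(U;Y_1)/n.\tag{10}$$

Indeed, we may use an ordinary channel code on the memoryless channel from $U$ to $Y_1$. Every codeword induces the same law at the eavesdropper.

*Definition 3:* A *seed* of modulus $M\ge2$ and length $n$ consists of a finitely valued $U$ and vectors $B_i\in\{0,\dots,M-1\}^n$ such that $(U,B_1),B_2,\dots,B_K$ are independent and $\sum_iB_i\bmod M$ is independent of $U$. We write $V=\sum_i\lambda_iB_i$.

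*Lemma 6:* Let a seed be given.

(a) If $M\le r\sqrt P$, then $C_0(P)\ge\frac1nI(U;V+\sqrt bZ_1)-c$, where $c$ may also depend on $r$.

(b) If the coordinates of $V$ lie in a $\delta$-separated set, then

$$\liminf_{P\to\infty}\frac{C_0(P)}{\frac12\log P}\ge\frac{I(U;V)/n-c}{\log M},\tag{11}$$

where $c$ may also depend on $\delta$, but not otherwise on the seed.

*Proof:* (a) Put $X_i=\langle\langle B_i\rangle_M\rangle_{\sqrt P/\sigma}$. By Lemma 4, $\sum_iX_i$ is independent of $U$, and the conditional power of $X_i$ is $P$. The $2K$ integer vectors produced by $Q$ have second moments at most $cn$, and so have entropy at most $cn$. Together with $Y_1$, they determine $V+\sqrt bZ_1$. Apply Lemma 1(a) and (10).

(b) We use layers, as in [4], [15]. Take $\ell$ independent copies of the seed, indexed by $j$, and put

$$X_i=\sum_{j=0}^{\ell-1}M^j\langle B_{i,j}\rangle_M.$$

By Lemma 4, $\sum_iX_i$ is independent of $(U_j)_j$, and the conditional power is at most $(2\sigma M^\ell)^2$. The outputs of $Q$ have total entropy at most $c\ell n$. Given these outputs and $V_{j+1},\dots,V_{\ell-1}$, the receiver can form

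$$V_j+\sum_{j'<j}M^{j'-j}V_{j'}+M^{-j}\sqrt bZ_1.$$

Each coordinate of the middle term has magnitude at most $2\sum_i|\lambda_i|$. Lemma 1(b) and the chain rule give $H((V_j)_j|Y_1)\le c\ell n$. Hence $I((U_j)_j;Y_1)\ge\ell(I(U;V)-cn)$. Use (10) with the largest $\ell$ for which $2\sigma M^\ell\le\sqrt P$. ∎

### B. Upper bounds

Consider any sequence of codes with vanishing error probability. Let $A_i=Q(X_i)$ and $Y'=\sum_i\lambda_iA_i+\sqrt bZ'$, where $Z'$ is fresh standard Gaussian noise. Since $\mathbb E\|Y_1-Y'\|^2\le cn$, Fano's inequality gives, for large $n$,

$$\begin{aligned}H(W|Y')&\le H(W|Y_1)+I(W;Y_1|Y')\\&\le o(n)+h(Y_1-Y')-h(\sqrt bZ_1)\le cn.\end{aligned}\tag{12}$$

Now assume (4). The characteristic function of $Z_2$ has no zeros, so $\sum_iX_i$ is independent of $W$. By Lemma 4(a), so is $\sum_iA_i$.

We repeat the argument of [6] in this notation, for $P\ge2$. By (12),

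$$\log|\mathcal W|=H\Big(W\Big|\sum_iA_i\Big)\le\sum_{i\ge2}H(A_i)+cn.$$

For each $i\ge2$, Lemma 1(b) gives $I(X_i;\lambda_iX_i+\sqrt bZ_1)\ge H(A_i)-cn$. Therefore

$$\begin{aligned}\log|\mathcal W|-o(n)&\le I(X_1,\dots,X_K;Y_1)-I(X_i;\lambda_iX_i+\sqrt bZ_1)\\&\le\tfrac n2\log P-H(A_i)+cn.\end{aligned}$$

Adding these $K$ inequalities yields

$$C_0(P)\le\frac{K-1}{2K}\log P+c.\tag{13}$$

Next let $K=2$ and $\lambda=\pm1$. Let $\varphi_w$, $\varphi$ and $\psi$ be the characteristic functions of $X_1$ given $W=w$, of $X_1$, and of $X_2$. Perfect secrecy means that $(\varphi_w-\varphi)\psi\equiv0$. Since $|\psi(\lambda\xi)|=|\psi(\xi)|$, the output $Y_1$ is also independent of $W$. Hence $C_0(P)=0$.

### C. Irrational cross gain

Let $q\ge2$ be the denominator of a convergent of $\lambda$. Then $\operatorname{dist}(u\lambda,\mathbf Z)\ge1/(2q)$ for all integers $0<|u|<q$ [16]. Let $U,D$ be independent and uniform on $\{0,\dots,q-1\}$, and put

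$$M=q^2,\qquad B_1=qU,\qquad B_2=qD.$$

This is a seed of length one. Distinct pairs $(U,D)$ give values of $V$ at least $1/2$ apart, so $I(U;V)=\frac12\log M$. Letting $q\to\infty$ in (11) and using (13), we get $d_0=1/2$.

### D. Rational cross gain

Let $\lambda=p/q$ with $q\ge1$. Every seed satisfies the hypothesis of Lemma 6(b) with $\delta=1/q$.

We first show that $d_0$ exists. Take a long code satisfying (4) with $P\ge2$, and let $M=\lceil\sqrt P\rceil$. Then $W$ and $B_i=A_i\bmod M$ form a seed. The vectors $\lfloor A_i/M\rfloor$ have second moments, and hence entropies, at most $cn$. So (12) gives $I(W;V)\ge\log|\mathcal W|-cn$. The lower limit in (11) is therefore at least $(C_0(P)-c)/\log\lceil\sqrt P\rceil$ for every $P\ge2$. It follows that it equals the upper limit.

To prove (6), let $M=N^{2t}$ and compute in $\mathbf Z_M$. Put $\vartheta=pq^{-1}$ if $N=|p|$, and $\vartheta=qp^{-1}$ if $N=q$. In both cases $\vartheta$ is $N$ times a unit. Consequently the sums $\sum_{j<2t}e_j\vartheta^j$ with digits $e_j\in\{0,\dots,N-1\}$ represent each element of $\mathbf Z_M$ exactly once. Indeed, two digit strings that first differ at position $j$ give different sums modulo $N^{j+1}$.

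Let $U$ be uniform on $\mathbf Z_M$, and let $D_j,D_j'$ be independent uniform digits. Define

$$G=\sum_{j<t}D_j\vartheta^{2j},\qquad G'=\sum_{j<t}D_j'\vartheta^{2j},$$

$$(B_1,B_2)=\begin{cases}(U+\vartheta G',\ G),&N=|p|,\\(U+G',\ \vartheta G),&N=q.\end{cases}$$

Then $B_1+B_2-U$ is uniform and independent of $U$, so this is a seed.

The integer $qV=qB_1+pB_2$ is congruent modulo $M$ to $qU+p(G+G')$ in the first case, and to $q(U+G+G')$ in the second. Thus $V$ and the $t$ sums $D_j+D_j'$ determine $U$ modulo $M/N$. It follows that

$$I(U;V)\ge(2t-1)\log N-tH(D+D').$$

Letting $t\to\infty$ in (11) gives the first inequality of (6). The second holds because $D+D'$ takes only $2N-1$ values. Part 1 is proved.

### E. Parts 2 and 3

We apply Lemma 4 to the alignment scheme of [6]. For an integer $q\ge2$, let $\delta(q)$ be the minimum of $\operatorname{dist}(\sum_{i\ge2}u_i/\lambda_i,\mathbf Z)$ over nonzero integer vectors with all $|u_i|<q$. Assume $\delta(q)>0$ and put $g=1/\delta(q)$. Let $U_i,D_i$ be independent and uniform on $\{0,\dots,q-1\}$. Let $U=(U_2,\dots,U_K)$ and

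$$X_1=g\sum_{i\ge2}\frac{\langle U_i\rangle_q}{\lambda_i},\qquad X_i=\frac{g\langle D_i\rangle_q}{\lambda_i}\quad(i\ge2).$$

By Lemma 4(c), the sums $\langle U_i\rangle_q+\langle D_i\rangle_q$ are jointly independent of $U$. Hence so is $\sum_iX_i$.

The outputs of $Q$ have entropy at most $c$. Given them, the receiver observes $g\sum_{i\ge2}(U_i/\lambda_i+D_i)$ in noise. This number lies in a 1-separated set and determines $U$. Lemma 1 and (10) give

$$C_0\big(cq^2/\delta(q)^2\big)\ge(K-1)\log q-c.$$

If $K=2$ and $\lambda$ is badly approximable, so is $1/\lambda$, and $\delta(q)\ge1/(cq)$. For general $K$ and almost all gains, the Borel–Cantelli lemma gives $\inf_qq^{K-1+\epsilon}\delta(q)>0$ for every $\epsilon>0$. Together with (13), these bounds prove parts 2 and 3. ∎

## VII. PROOF OF THEOREM 2

### A. Achievability

Let $P'=P/E^2$. By Fano's inequality, some code of a fixed length $n_0$ satisfies (4) at power $P'$ and has $I(W;Y_1)\ge n_0(C_0(P')-1)$. For large $n$, concatenate $\lfloor n/n_0\rfloor$ independent uses of this code and pad with zeros. Let $U\in\mathcal U$ be the string of messages, $X_i$ the inputs, and $Y_1$ the output. Then $\sum_iX_i$ is independent of $U$. The list

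$$\mathcal L(y)=\big\{u:\Pr(U=u|Y_1=y)\ge|\mathcal U|^{-1}2^{n(C_0(P')-2)}\big\}$$

has at most $|\mathcal U|2^{-n(C_0(P')-2)}$ elements. By the law of large numbers, with probability tending to one, $U\in\mathcal L(Y_1)$ and $\|X_i\|^2\le2nP'$ for all $i$.

Let $m=\lceil E+c_*\rceil$ and $M=\sqrt P/(c_*m)$. In place of $X_i$, transmitter $i$ sends

$$\tilde X_i=M\,\Phi(X_i/M).$$

By Lemma 5(a), $\|\tilde X_i\|^2\le nP$.

By Lemma 5(d), the laws of $\sum_i\tilde X_i$ given $U=u$ are all within $c_K2^{-nm}$ of one law. Since $m\ge E+1$ and $\log|\mathcal U|=O(n)$, Lemma 1(c) shows that the leakage about $U$ is at most $2^{-nE}/3$ for large $n$.

The receiver now observes $Y_1+\sum_i\lambda_i(\tilde X_i-X_i)$. Each $(\tilde X_i-X_i)/M$ is a point of $\Lambda$. As $E\ge1$, we have $\sqrt{P'}\le cM$. By Lemma 5(b), these $K$ points therefore have norm at most $c\sqrt n$ with probability tending to one. By Lemma 5(c), there are at most $2^{cn}$ such $K$-tuples. The receiver subtracts the contribution of each one and applies $\mathcal L$. The union of these lists has size at most $|\mathcal U|2^{-n(C_0(P')-c)}$, and contains $U$ with probability tending to one. Lemma 2 now gives (7).

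### B. Converse

Consider codes of rate $R$ satisfying (5), with $E\ge c_0\log P$, and let $n$ be large. We shall extract a seed whose modulus is of order $1+\sqrt P/E$. The constant $c_0\ge1$ is chosen last, and no other constant depends on it.

*Step 1: A bound on the transforms.* Fix $w$. Let $F_1$ be half the difference between the characteristic function of $X_1$ given $W=w$ and that of $X_1$. For $i\ge2$, let $F_i$ be the characteristic function of $X_i$. These functions are entire, and

$$|F_i(z)|\le\exp\big(\sqrt{nP}\,\|\operatorname{Im}z\|\big).\tag{14}$$

We have $D(P_{Y_2|W=w}\|P_{Y_2})\le|\mathcal W|2^{-nE}$. Reliability implies $\log|\mathcal W|\le\frac n2\log(1+P/b)+n$. For $\|\xi\|\le2\sqrt n$, the characteristic function of $Z_2$ is at least $e^{-2n}$. For such $\xi$, and for $c_0$ large enough, Pinsker's inequality gives

$$\prod_i|F_i(\xi)|\le e^{2n}\sqrt{|\mathcal W|2^{-nE}}\le2^{-nE/4}.\tag{15}$$

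*Step 2: Separating the arguments.* Put

$$k=\left\lfloor\frac{nE}{4K\log(12K)}\right\rfloor,\qquad M=\left\lceil c_1\big(1+\sqrt P/E\big)\right\rceil.$$

We claim that, for a large enough $c_1\ge2$ depending only on $K$,

$$\prod_i|F_i(\theta+\omega_i/M)|\le2^{1-k}\qquad\text{for all }\theta,\omega_1,\dots,\omega_K\in[-1,1]^n.\tag{16}$$

Let $\xi(t)$ be the polynomial curve of degree less than $K$ with $\xi(i/K)=\theta+\omega_i/M$ for $i=1,\dots,K$. By Lagrange's formula, $\|\xi(t)-\theta\|\le c\sqrt n/M$ for complex $|t|\le5$, where $c$ depends only on $K$.

If $c_1$ is large, then $\|\xi(t)\|\le2\sqrt n$ on $[0,1]$, so (15) applies there. Moreover, (14) gives $|F_i(\xi(t))|\le\exp(cn\sqrt P/M)\le2^k$ for $|t|\le5$. By Lemma 3, one factor in (16) is at most $2^{1-k}$. The others are at most one, which proves the claim.

Let $\delta=2^{2-k}$ and $\epsilon=(2\sqrt\delta)^{1/K}$. By increasing $c_0$, we can make $k/n$ exceed any fixed multiple of $\log P$. We use this twice below.

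*Step 3: Localizing the inputs.* Let $A_i=Q(X_i)$, $T_i=Q(X_i/M)$ and $T=(T_1,\dots,T_K)$. For $\theta\in[-\pi,\pi]^n$ and a value $t$ of $T$, define

$$a_i(\theta)=\mathbb E\big[e^{\mathrm i\theta\cdot A_i}1\{T_i=t_i\}\big].$$

Let $a_{1,w}$ be defined as $a_1$, but conditionally on $W=w$.

By Lemma 4(a), for $i\ge2$ the number $a_i(\theta)$ is a Fourier coefficient of the function $\omega\mapsto F_i(\theta+\omega/M)\hat s(\theta)\hat s(\omega)$ on $[-\pi,\pi]^n$. The same holds for $(a_{1,w}-a_1)/2$ with $F_1$. Since $\hat s$ vanishes outside $[-1,1]^n$, (16) implies

$$|a_{1,w}(\theta)-a_1(\theta)|\prod_{i\ge2}|a_i(\theta)|\le\delta\qquad\text{for all }w,\theta,t.\tag{17}$$

Call $t$ *good* if $\Pr(T=t)=\prod_ia_i(0)\ge\sqrt\delta$. By Lemma 4(b) and Chebyshev's inequality, with probability tending to one we have $\|T_i\|\le\sqrt{nP}+2\sigma\sqrt n$ for all $i$. At most $(cP)^{Kn/2}$ values of $T$ satisfy this. For $c_0$ large, $(cP)^{Kn/2}\sqrt\delta\to0$, so $T$ is good with probability tending to one.

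For good $t$, (17) at $\theta=0$ gives

$$\left|\frac{\Pr(W=w|T=t)}{\Pr(W=w)}-1\right|=\left|\frac{a_{1,w}(0)}{a_1(0)}-1\right|\le\sqrt\delta.\tag{18}$$

In particular, $H(W|T=t)\ge\log|\mathcal W|-1$.

Put $B_i=A_i\bmod M$ and $V=\sum_i\lambda_iB_i$. The integer vectors $\lfloor A_i/M\rfloor-T_i$ have second moments at most $cn$. Together with $T$ and $V+\sqrt bZ'$, they determine $Y'$ in (12). Hence $H(W|V+\sqrt bZ',T)\le cn$. We may therefore fix a good $t$ with

$$I(W;V+\sqrt bZ'\,|\,T=t)\ge n(R-c).\tag{19}$$

We condition on $T=t$ from now on. Each $T_i$ was generated from $X_i$ alone, so $(W,B_1),B_2,\dots,B_K$ remain independent.

*Step 4: Removing the remaining leakage.* Let $\theta$ range over the characters of $\mathbf Z_M^n$, represented in $[-\pi,\pi]^n$. The Fourier coefficients of the law of $B_i$ are $\phi_i(\theta)=a_i(\theta)/a_i(0)$. Those of $B_1$ given $W=w$ are $\phi_{1,w}(\theta)=a_{1,w}(\theta)/a_{1,w}(0)$. By (18), $|\phi_{1,w}-a_{1,w}/a_1(0)|\le\sqrt\delta$. Dividing (17) by $\Pr(T=t)$, we obtain

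$$\max_w|\phi_{1,w}(\theta)-\phi_1(\theta)|\ \prod_{i\ge2}|\phi_i(\theta)|\le2\sqrt\delta=\epsilon^K.\tag{20}$$

We make two changes.

- For $i\ge2$, replace $\phi_i(\theta)$ by zero wherever $|\phi_i(\theta)|\le\epsilon$.
- Wherever the maximum in (20) is at most $\epsilon$, replace $\phi_{1,w}(\theta)$ by $\phi_1(\theta)$ for all $w$.

By (20), at least one change applies at each $\theta$. Afterwards, the product $\phi_{1,w}\prod_{i\ge2}\phi_i$ does not depend on $w$.

The changes preserve conjugate symmetry and the value at $\theta=0$. The new inverse transforms are thus real, sum to one, and differ from the original probability mass functions by at most $\epsilon$ at each point. Add $\epsilon$ at every point and divide by $1+\epsilon M^n$. This yields probability mass functions, and multiplies all coefficients at $\theta\ne0$ by a common factor. With the law of $W$ unchanged, they define a seed $W,B_1',\dots,B_K'$.

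Since $M\le c\sqrt P$, we have $\epsilon M^n\to0$ for $c_0$ large. The old and new vectors can then be coupled to agree with probability $1-o(1)$. Their differences have joint entropy at most $1+o(1)Kn\log(2M)=o(n)$. By Lemma 1(a), the seed still satisfies (19), with a larger $c$.

If $P/E^2\ge1$, then $M\le c\sqrt{P/E^2}$, and Lemma 6(a) gives $C_0(P/E^2)\ge R-c$. Otherwise $M\le c$. The left side of (19) is at most $n\log M$, so in that case $R\le c$. This proves (8).

### C. The threshold

Let $K=2$ and $\lambda=-1$. A positive degree of freedom with weak secrecy was found for this gain in [4, Theorem 7]. We need to keep track of the exponent.

Let $D,D'$ be independent and uniform on $\{0,1,3\}$. Counting sums and differences gives

$$I(D;D-D')-I(D;D+D')=(2-\log3)/3>0.$$

A discrete memoryless wiretap channel with such a positive difference has codes of positive rate, vanishing error probability and exponentially small leakage [10], [11]. Thus for some $\rho>0$ and all large $L$, there are codes of length $L$ for this channel with at least $2^{\rho L}$ messages and leakage at most $2^{-\rho L}$.

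Let $\ell=\lfloor\log_7P^{1/4}\rfloor$ and $L=n\ell$. In each channel use, send $\ell$ code symbols and $\ell$ independent jamming symbols as

$$X_1=P^{1/4}\sum_{j<\ell}7^jD_j,\qquad X_2=P^{1/4}\sum_{j<\ell}7^jD_j'.$$

Both amplitudes are at most $\sqrt P$. The eavesdropper sees a noisy function of the sums $D_j+D_j'$, so the leakage is at most $2^{-\rho n\ell}$.

The differences $D_j-D_j'$ lie in $\{-3,\dots,3\}$. For large $P$, rounding $P^{-1/4}Y_1$ recovers all $\ell$ of them except with probability at most $1/(2\ell)$. With probability tending to one, at most $n/\ell$ channel uses are then in error. This leaves at most $2^n7^n$ candidates for the string of differences, and we decode each of them. Lemma 2 gives $C(P,\rho\ell/2)\ge\rho\ell-4$. Since $\ell$ is of order $\log P$, the last assertion of the theorem follows. ∎

## VIII. CONCLUSION

Under an average power constraint, cooperative jamming can provide perfect secrecy at a larger secure degree of freedom than was obtained with strong secrecy in [9]. The value is optimal for one jammer at every irrational cross gain, and for any number of jammers at almost all gains. With bounded codewords, an exponent $E\ge c_0\log P$ is equivalent, within a constant number of bits, to perfect secrecy at power $P/E^2$, for all nonzero gains. At the cross gain $-1$, strong and perfect secrecy have different degrees of freedom. The exact value of $d_0$ at rational cross gains other than $\pm1$ is left open.

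## APPENDIX A
## PROOF OF LEMMA 3

At each of the $Kk$ points $j/(Kk)$, $1\le j\le Kk$, some $|f_i|$ is at most $(12K)^{-k}$. Hence one function $f=f_i$ satisfies this bound at $k$ of these points, say $t_1<\dots<t_k$.

Since $|t_j-t_{j'}|\ge|j-j'|/(Kk)$, the absolute values of the Lagrange basis polynomials for these nodes sum on $[0,1]$ to at most

$$\sum_{j=1}^k\frac{(Kk)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(2Kk)^{k-1}}{(k-1)!}\le(2eK)^k\le(6K)^k.$$

The polynomial interpolating $f$ at the nodes is therefore at most $2^{-k}$ in magnitude on $[0,1]$.

The interpolation error on $[0,1]$ is at most $\max_{[0,1]}|f^{(k)}|/k!$. By Cauchy's estimate on circles of radius 4, this is at most $2^k4^{-k}=2^{-k}$. Adding the two bounds proves the lemma. ∎

## APPENDIX B
## PROOF OF LEMMA 5

In this appendix $c$ is an absolute constant. A ball of radius $r\sqrt n$ in $\mathbf R^n$ has volume at most $(\sqrt{2\pi e}\,r)^n$.

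*The lattice.* As in [14], we choose a lattice whose dual is a good packing. The Minkowski–Hlawka theorem [17] states that, for any number larger than the volume of a ball centered at the origin, some lattice of that covolume has no nonzero point in the ball. Choose $\Lambda^*$ in this way for the radius $5\sqrt n$, with $|\Lambda^*|\le c^n$. Then $|\Lambda|=(2\pi)^n/|\Lambda^*|\ge c^{-n}$. Formula (2) applies whenever $f$ has the stated decay and $\hat f$ vanishes for $\|\xi\|>4\sqrt n$.

Let $f$ be the convolution of $s$ with the standard Gaussian density. From $\|z-y\|^2/2\le\|z\|^2+\|y\|^2$ we get $f(z)\ge c^{-n}e^{-\|z\|^2}$. By (2), $|\Lambda|\sum_{z\in\Lambda}f(z)=1$. This proves (c).

*A cutoff.* We use the classical construction by repeated convolution; see [18]. Let $u$ be the density of $\mathcal N(0,4I_n)$ conditioned on $\|z\|\le6\sqrt n$. By the Chernoff bound, the discarded probability is at most $(3e^{-4})^n$. Hence $u\le1$, and for $\|\xi\|\ge\sqrt n$,

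$$|\hat u(\xi)|\le\frac{e^{-2n}+(3e^{-4})^n}{1-(3e^{-4})^n}\le4^{-n}.$$

Let $\mathcal B$ be the centered ball of radius $(6m+2\sigma)\sqrt n$, and let $\chi=1_{\mathcal B}*u^{*m}$. Then $0\le\chi\le1$. Moreover $\chi(z)=1$ for $\|z\|\le2\sigma\sqrt n$, and $\chi(z)=0$ for $\|z\|>(12m+2\sigma)\sqrt n$.

Let $\tilde\chi$ be the real function obtained from $\chi$ by deleting the frequencies $\|\xi\|>\sqrt n$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\sup|\chi-\tilde\chi|\le4^{-n(m-1)}\|1_{\mathcal B}\|_{L^2}\|u\|_{L^2}\le4^{-n(m-1)}(cm)^{n/2}\le2^{-nm},\tag{21}$$

provided $m\ge c_*$ and $c_*$ is large enough.

*The map.* By (2), $|\Lambda|s(z)$ is a probability mass function on each coset $x+\Lambda$. Applying (2) to $\|z\|^2s(z)$ and $\|z\|^4s(z)$ shows that, under this law, $\|z\|^2$ has mean $n\sigma^2$ and variance at most $cn$. So $\|z\|>2\sigma\sqrt n$ has probability at most $\min\{1/4,c/n\}$.

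Let $\Phi(x)$ have the law $p_x$ on $x+\Lambda$ proportional to $|\Lambda|s\chi$. The normalizing sum lies in $[3/4,1]$. Parts (a) and (b) follow.

For (d), let $g=s\tilde\chi$. Its transform vanishes for $\|\xi\|>2\sqrt n$. By (21), on every coset,

$$|\Lambda|\sum_{z\in x+\Lambda}|s(z)\chi(z)-g(z)|\le2^{-nm}.$$

By (2), $|\Lambda|g$ has the same total mass $\int g\ge1/2$ on every coset. Put $g_0=g/\int g$. Then $p_x$ is within $\ell^1$ distance $c2^{-nm}$ of the signed measure $|\Lambda|g_0$ on $x+\Lambda$.

The transform of $z\mapsto g_0(z)g_0^{*j}(y-z)$ vanishes for $\|\xi\|>4\sqrt n$. By (2) and induction, the convolution of the $K$ signed measures belonging to $x_1,\dots,x_K$ is $|\Lambda|g_0^{*K}$ on $\sum_ix_i+\Lambda$. This depends only on $\sum_ix_i$. Replacing the factors one at a time, we find that $p_{x_1}*\dots*p_{x_K}$ is within $c_K2^{-nm}$ of $p_{\sum_ix_i}*p_0*\dots*p_0$. This proves (d). ∎
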